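# Computability as Termination: the Recursive Computability Ordering over Positive Types

Claude

*Autonomous unpublished manuscript*

**Abstract.** Blanqui's higher-order recursive computability ordering (HORCO) is defined from a fixpoint of the computability closure. We give a short proof that its union with β-reduction is a well-founded rewrite relation, and that its transitive closure contains the monomorphic higher-order recursive path ordering. We assume that accessible arguments satisfy a global positivity condition, and that comparisons of function calls survive the addition of arguments. Counterexamples show that neither assumption can be dropped from the original statement. The proof rests on one equation: a term is computable if and only if it terminates under reduction, application to computable terms and extraction of accessible arguments. It uses no reducibility candidates and no ordinal sizes.

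**Key-words:** termination, path ordering, λ-calculus, computability closure

## 1 Introduction

Our subject is the termination of β-reduction combined with rewrite rules on simply-typed λ-terms. Two classical criteria come from Tait's computability method [16]. The first asks that each right-hand side lie in the *computability closure* of its left-hand side [10, 4]. The second asks that each rule decrease in the higher-order recursive path ordering (HORPO) of Jouannaud and Rubio [11].

Blanqui [1, 2] united them by feeding the closure its own output. His main result is that the relation $>_{\rm horco}$ so obtained terminates together with β-reduction, and that ${>_{\rm horpo}}\subseteq{>^+_{\rm horco}}$.

Much of his proof goes into constructing the computable terms. One defines reducibility candidates, checks that the interpretations of arrow types and base types preserve them, and takes a least fixpoint. One then measures terms by the ordinal stage at which they enter the fixpoint, and relates this measure to reduction and to accessible arguments. Later treatments [3, 5] keep this architecture.

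The closest work to ours is by Fuhs and Kop [9, Theorem 13], who avoid the ordinals. They construct a candidate whose members terminate under reduction and the steps $g\vec a\mapsto a_i\vec b$, with $a_i$ accessible and $\vec b$ computable. They still use candidates at base types and Tait's clause at arrow types.

We take a termination property of this kind as the *definition* of computability, at all types at once. Strong normalization, closure under reduction, closure under application and computability of accessible arguments then hold by definition. The defining relation also supplies the well-founded ordering for recursive calls. What has to be shown is that the definition, which is circular, has a solution. This depends only on signs in a graph of types, and we prove it by an argument borrowed from logic programming [12, 15, 8]. The remaining inductions follow the usual scheme [16, 4, 1]. For HORPO, a stronger induction hypothesis replaces the six auxiliary properties of HORCO stated in [1].

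Read literally, the well-foundedness theorem of [1] is false, even on the signature of one of its own examples (Section 4). We prove it for all the closure rules of [1], under two assumptions.

- Positivity must take into account the dependencies between base types. Our condition (P) follows from the usual one, based on an ordering of base types [9], and it allows mutual and non-strictly positive types. For finitely many base types it is Mendler's condition [13], and it is necessary if the theorem is to survive the addition of symbols.
- A comparison between two calls must remain valid when they receive more arguments. This is automatic for fully applied symbols, the case treated by the proof in [1]. Compatibility with application is also required in [3].

## 2 First-order case

The first-order case shows the idea, although nothing below depends on it. Fix a *precedence*, that is, a quasi-ordering on symbols with well-founded strict part $>_{\mathcal F}$ and equivalence $\simeq_{\mathcal F}$. Each equivalence class has a multiset or lexicographic *status*.

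The closure of $f\vec t$ with respect to a relation $R$ is the least set of terms that:

- contains $\vec t$ and is closed under subterms and $\to_R^+$;
- contains $g\vec u$ whenever it contains $\vec u$ and either $f>_{\mathcal F}g$, or $f\simeq_{\mathcal F}g$ and $\vec t\,(\to_R^+\cup\rhd)_{\rm stat}\,\vec u$, where $\rhd$ is the strict superterm relation.

Let ${\rm CR}(R)$ relate each $f\vec t$ to the members of its closure. As observed in [1], the least fixpoint of CR is the recursive path ordering $>_{\rm rpo}$. Indeed, every fixpoint is closed under the three rules of RPO, so it contains $>_{\rm rpo}$. Conversely, $>_{\rm rpo}$ is a transitive rewrite relation containing $\rhd$ [7], so ${\rm CR}(>_{\rm rpo})\subseteq{>_{\rm rpo}}$.

The direct termination proof, in the style of Buchholz [6], shows by induction on $(f,\vec v)$ that $f\vec v$ terminates if its arguments do. Here termination can be taken with respect to two kinds of steps: rewriting, and passing to an argument. At higher order we add a third kind, application to a terminating term.

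## 3 Preliminaries to the higher-order case

Types are built from base types $\mathsf B$ with $\Rightarrow$. Terms are simply-typed λ-terms with curried symbols, up to renaming of bound variables. There are infinitely many variables of each type, and all terms and substitutions written below are well typed. We write $\theta[x\mapsto v]$ for $\theta$ modified at $x$.

A *rule* is a pair $(l,r)$ of terms of the same type such that $l$ has the form $f\vec t$ and ${\rm FV}(r)\subseteq{\rm FV}(l)$. A *rewrite relation* is a relation stable by context and substitution. For a set $R$ of rules, $\to_R$ is the least rewrite relation containing $R$, and ${\to}={\to_\beta\cup\to_R}$.

Each symbol $g:T_1\Rightarrow\dots\Rightarrow T_m\Rightarrow\mathsf B$ comes with a set ${\rm Acc}(g)\subseteq\{1,\dots,m\}$ of *accessible* positions.

**Definition 1 (Type graph).** The vertices of the type graph are the types. There are:

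- a positive edge from $T\Rightarrow U$ to $U$;
- a negative edge from $T\Rightarrow U$ to $T$;
- a positive edge from $\mathsf B$ to $T_i$, for each $g:\vec T\Rightarrow\mathsf B$ and $i\in{\rm Acc}(g)$.

The sign of a path is the product of the signs of its edges, so the empty path is positive. Write $T\gg U$ if there are paths of both signs from $T$ to $U$.

Our positivity assumption is:

> **(P)** There is no infinite sequence $T_0\gg T_1\gg\cdots$.

To relate (P) to familiar conditions, note that edges leaving arrow types decrease the size of the type. An infinite path therefore visits base types infinitely often, and a violation of (P) yields one made of base types only. So, with finitely many base types, (P) says that there is no negative cycle.

The usual condition asks for a well-founded quasi-ordering on base types such that those occurring in an accessible $T_i$ are at most $\mathsf B$, and strictly smaller when they occur negatively. It implies (P), because a negative path between base types then descends strictly.

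### 3.1 Computable terms

Fix any set $R$ of rules. For a set $X$ of terms, let $\leadsto_X$ consist of the following steps:

$$
\begin{array}{lll}
\text{reduction:} & t\leadsto_X u & \text{if } t\to u,\\
\text{application:} & t\leadsto_X t\,v & \text{if } v\in X,\\
\text{extraction:} & g\,a_1\dots a_k\leadsto_X a_i & \text{if } i\in{\rm Acc}(g),\ i\le k.
\end{array}
$$

Application and extraction act on the whole term, not inside a context. Let $W(X)$ be the set of terms that start no infinite $\leadsto_X$-sequence.

**Lemma 2.** Under (P), there is a set $X$ with $X=W(X)$.

*Proof.* The operator $W$ reverses inclusion. Each step moves the type of the term along a positive path, and the argument of an application step lies one negative edge away from the current type. Hence:

> (∗) Whether a term of type $T$ is in $W(X)$ depends only on the members of $X$ whose types are reached from $T$ by a negative path.

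Write $X|_D$ for the members of $X$ with type in $D$. A *partial solution* is a pair $(D,X)$ such that no edge leaves the set of types $D$, and $X=W(X)|_D$. Put $(D,X)\le(D',X')$ if $D\subseteq D'$ and $X=X'|_D$. By (∗), the union of a chain of partial solutions is a partial solution. Zorn's lemma gives a maximal one, $(D,X)$.

Suppose that some type is outside $D$. By (P), choose $T\notin D$ such that $T\gg U$ for no $U\notin D$. Let $E^+$ and $E^-$ be the sets of types outside $D$ reached from $T$ by a positive and by a negative path respectively. They are disjoint, $T\in E^+$, and no edge leaves $D\cup E^+\cup E^-$. A negative path from $E^\pm$ ends in $D\cup E^\mp$.

Both maps $W^\pm(Y)=W(X\cup Y)|_{E^\pm}$ reverse inclusion. So $W^+\circ W^-$ is monotone, and it has a fixpoint $Y^+$ by the Knaster–Tarski theorem. Put $Y^-=W^-(Y^+)$, so that $Y^\pm=W^\pm(Y^\mp)$. By (∗), the pair
$$(D\cup E^+\cup E^-,\ X\cup Y^+\cup Y^-)$$
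is a partial solution. This contradicts maximality. ∎

**Definition 3 (Computability).** Fix any $X$ with $X=W(X)$. Its members are called *computable*, and $\leadsto$ stands for $\leadsto_X$.

### 3.2 Computability properties

By definition, **a term is computable if and only if all its $\leadsto$-successors are**, and computable terms are strongly normalizing for $\to$. We need two more facts.

**Lemma 4.**

1. Variables are computable.
2. If $u\{x\mapsto v\}$ is computable for every computable $v$, then $\lambda x\,u$ is computable.

*Proof.* (1) In a $\leadsto$-sequence starting from a variable, every step appends a computable argument or reduces one. The type of the variable bounds the number of arguments, and each argument is strongly normalizing. So the sequence is finite.

(2) Taking $v=x$ shows that $u$ is strongly normalizing. As in (1), an infinite sequence from $\lambda x\,u$ cannot consist only of appending arguments and reducing the body or the arguments. So it reaches a first head step
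$$(\lambda x\,u')\,v\,\vec w\to u'\{x\mapsto v\}\,\vec w,$$
where $u\to^*u'$ and $v,\vec w$ are computable. The result of this step is reachable by $\leadsto$ from the computable term $u\{x\mapsto v\}$. Hence the sequence is finite after all. ∎

### 3.3 Ordering on arguments

Choose one variable of each type. Let $t{\downarrow}$ be the term of base type obtained by applying $t$ to the chosen variables of the required types. Define
$$t\succ u\quad\text{iff}\quad t\text{ is computable and }t{\downarrow}\leadsto^+u{\downarrow}.$$
If $t$ is computable then so is $t{\downarrow}$, and therefore $\succ$ is well-founded. Moreover, $t\succ u$ whenever $t$ is computable and $t\to^+u$.

To compare lists of arguments, fix a precedence. Give each symbol $f$ an *arity* $n_f$, at most the number of arguments that its type allows. Arities do not restrict the formation of terms. A *call* is an expression $f\vec t$ with at least $n_f$ arguments.

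Statuses extend a relation $>$ on any set to a relation $>_{\rm stat}$ between calls with equivalent heads and arguments in that set. As in [5], we use only a few properties of this extension.

- **(S1)** If $f\vec t>_{\rm stat}g\vec u$, and $\varphi$ is a map such that $t_i>u_j$ implies $\varphi(t_i)>'\varphi(u_j)$, then $f\,\varphi(\vec t)>'_{\rm stat}g\,\varphi(\vec u)$.
- **(S2)** A comparison remains true when arguments are appended to either side.
- **(S3)** Replacing one or more arguments of a call by smaller ones gives a smaller call.
- **(S4)** If $>$ is well-founded, so is $>_{\rm stat}$.

The usual statuses have these properties for any choice of arities. Compare the first $n_f$ arguments of $f$ with the first $n_g$ arguments of $g$, as multisets or lexicographically in either direction. If $f=g$ and these lists coincide, compare the first further position at which both calls have an argument and the arguments differ. Plain left-to-right comparison at the first difference also qualifies, with all arities $0$. As always, lexicographically compared lists must have bounded length within each class of the precedence.

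## 4 Higher-order case

**Definition 5 (Computability closure [1]).** Let $R$ be a set of rules and $l=f\vec t$. The set $C={\rm CC}_R(l)$ and the relation ${\rhd}={\rhd_R^l}$ are generated together by the rules of Figure 1. We let ${\rm CR}(R)$ be the set of rules $(l,r)$ with $r\in{\rm CC}_R(l)$.

**Figure 1.** The closure of $l=f\vec t$.

| Rule | Conclusion | Premises |
|---|---|---|
| (arg) | $t_i\in C$ | |
| (decomp) | $u_i\in C$ | $g\vec u\in C$, $i\in{\rm Acc}(g)$ |
| (prec) | $g\in C$ | $f>_{\mathcal F}g$ |
| (call) | $g\vec u\in C$ | $f\simeq_{\mathcal F}g$, $\vec u\in C$, $l\,(\to^+\cup\rhd)_{\rm stat}\,g\vec u$ |
| (red) | $v\in C$ | $u\in C$, $u\to^+v$ |
| (app) | $uv\in C$ | $u\in C$, $v\in C$ |
| (var) | $x\in C$ | $x\notin{\rm FV}(l)$ |
| (lam) | $\lambda x\,u\in C$ | $u\in C$, $x\notin{\rm FV}(l)$ |
| (▷base) | $g\vec a\rhd a_i\vec b$ | $i\in{\rm Acc}(g)$, $\vec b\in C$, both sides of the same type |
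| (▷lam) | $\lambda x\,a\rhd b$ | $a\rhd bx$, $x\notin{\rm FV}(b)\cup{\rm FV}(l)$ |
| (▷red) | $a\rhd c$ | $a\rhd b$, $b\to^+c$ |
| (▷trans) | $a\rhd c$ | $a\rhd b$, $b\rhd c$ |

The next two lemmas assume (P) and (S1)–(S4).

**Lemma 6.** Let $l=f\vec t$, and let $\sigma$ be a substitution such that $\vec t\sigma$ are computable. Suppose that

> (H) $g\vec w$ is computable whenever $\vec w$ are computable and either $f>_{\mathcal F}g$ or $l\sigma\succ_{\rm stat}g\vec w$.

Then $r\sigma$ is computable for every $(l,r)\in{\rm CR}(R)$.

*Proof.* Call $\theta$ *admissible* if it agrees with $\sigma$ on ${\rm FV}(l)$ and maps all other variables to computable terms. We show by induction on derivations that, for all admissible $\theta$,
$$u\in C\ \text{ implies that }u\theta\text{ is computable},\qquad a\rhd b\ \text{ implies }\ (a\theta){\downarrow}\leadsto^+(b\theta){\downarrow}.$$
The lemma follows by letting $\theta$ be the identity outside ${\rm FV}(l)$.

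- (arg), (var): by the assumptions on $\sigma$ and $\theta$.
- (decomp), (red), (app): the instance of the conclusion is reached by $\leadsto$ from a computable term.
- (prec): by (H), with $\vec w$ empty.
- (lam): by Lemma 4(2), since $\theta[x\mapsto v]$ is admissible for every computable $v$.
- (call): each premise $t_i\to^+u_j$ or $t_i\rhd u_j$ gives $t_i\theta\succ u_j\theta$. So $l\sigma\succ_{\rm stat}(g\vec u)\theta$ by (S1). The terms $\vec u\theta$ are computable, and (H) applies.
- (▷base): we have $((g\vec a)\theta){\downarrow}\leadsto a_i\theta\leadsto^*((a_i\vec b)\theta){\downarrow}$, because $\vec b\theta$ and the variables are computable.
- (▷lam): let $z$ be the chosen variable of the type of $x$. Then $\theta'=\theta[x\mapsto z]$ is admissible, and
$$((\lambda x\,a)\theta){\downarrow}\to_\beta(a\theta'){\downarrow}\leadsto^+((bx)\theta'){\downarrow}=(b\theta){\downarrow}.$$
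- (▷red), (▷trans): concatenate the two sequences. ∎

**Lemma 7.** If $R\subseteq{\rm CR}(R)$, then every term is computable. In particular, $\to_\beta\cup\to_R$ is well-founded.

*Proof.* We first show that $s=f\vec v$ is computable whenever $\vec v$ are, for any number of arguments. Extend $\succ$ by a new element $\top$ above all terms. Let $\hat s$ be $s$ with its missing arguments filled by $\top$. We use induction on $f$ in the precedence and then on $\hat s$ in $\succ_{\rm stat}$, which is well-founded by (S4). There are three kinds of successors of $s$.

- An extracted argument is computable by assumption.
- Reducing an argument or appending a computable one decreases $\hat s$, by (S3). The induction hypothesis applies.
- Otherwise $s=(l\sigma)\vec u$ and the successor is $(r\sigma)\vec u$, with $(l,r)\in R$. By (S2), $l\sigma\succ_{\rm stat}s'$ implies $\hat s\succ_{\rm stat}\widehat{s'}$. So the induction hypothesis gives (H). By Lemma 6, $r\sigma$ is computable, and hence so is $(r\sigma)\vec u$.

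In particular, all symbols are computable. Induction on a term $u$ now shows that $u\theta$ is computable whenever $\theta$ has computable values: applications are immediate, and abstractions follow from Lemma 4(2). Take the identity for $\theta$. ∎

By (S1), CR is monotone. So the hypothesis of Lemma 7 passes from $R$ to ${\rm CR}(R)$, and $\to_\beta\cup\to_{{\rm CR}(R)}$ is well-founded too. This is the form of the lemma in [1].

**Definition 8 (HORCO [1]).** The relation $>_{\rm whorco}$ is the least fixpoint of CR, and $>_{\rm horco}$ is its closure by context.

**Theorem 9.** Under (P) and (S1)–(S4), $\to_\beta\cup>_{\rm horco}$ is a well-founded rewrite relation.

*Proof.* Let $R={>_{\rm whorco}}$. By Lemma 7 it suffices to show that ${>_{\rm horco}}={\to_R}$. This holds if $R={\rm CR}(R)$ is stable by substitution.

Suppose that $\theta$ maps each variable outside ${\rm FV}(l)$ to a variable outside ${\rm FV}(l\theta)$. By induction on derivations, $u\in{\rm CC}_R(l)$ implies $u\theta\in{\rm CC}_R(l\theta)$, and $a\rhd_R^l b$ implies $a\theta\rhd_R^{l\theta}b\theta$. For (lam) and (▷lam), use the induction hypothesis with $\theta[x\mapsto y]$, where $y$ is fresh. For (call), use (S1). The other rules are preserved as they stand. Finally, every substitution agrees on ${\rm FV}(l)$ with such a $\theta$. ∎

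The well-foundedness proof is complete. The rest of this section shows why its assumptions are needed.

**Example 1 (Lists of functions).** In [1], position $i$ of $g:\vec T\Rightarrow\mathsf B$ is accessible as soon as $\mathsf B$ occurs only positively in $T_i$. The third example of [1] uses
$$\mathit{fcons}:(\mathsf B\Rightarrow\mathsf B)\Rightarrow\mathsf L\Rightarrow\mathsf L,\qquad \mathit{lapply}:\mathsf B\Rightarrow\mathsf L\Rightarrow\mathsf B,$$
so all four positions are accessible. For variables $x:\mathsf B$ and $k:\mathsf L$, put
$$\omega=\lambda y\,(\mathit{lapply}\ y\ k),\qquad a=\mathit{lapply}\ x\ (\mathit{fcons}\ \omega\ k).$$
By (arg), (decomp) twice and (app),
$$\mathit{lapply}\ a\ k>_{\rm horco}\omega\,a\to_\beta\mathit{lapply}\ a\ k.$$
The step that fails in [1] is the monotonicity of the functional interpreting base types, which overlooks negative occurrences of the other base types. The derivations in the three examples of [1] use accessibility only for $\times$, $\Sigma$ and $\mathit{fcons}$. With just those positions accessible, (P) holds.

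**Example 2 (Partial applications).** Let $f:\mathsf N\Rightarrow\mathsf N\Rightarrow\mathsf N$, and suppose that statuses compare whatever arguments are present, without regard to (S2).

With multiset status, $\{x,y\}$ exceeds $\{x\}$. So $fx$ is in the closure of $fxy$, and (app) gives $fxy>_{\rm horco}fxy$.

With right-to-left status, take $s:\mathsf N\Rightarrow\mathsf N$ with $f>_{\mathcal F}s$ and ${\rm Acc}(s)=\{1\}$. Then
$$f(sx)y>_{\rm horco}(\lambda z\,fx(sz))\,y\to_\beta fx(sy)>_{\rm horco}f(sx)y.$$

Mendler's diagonal argument [13] generalizes Example 1. It shows that, for finitely many base types, no weaker condition on the type graph can replace (P).

**Proposition 10.** If the type graph has a negative cycle, one can add finitely many symbols without accessible positions so that $\to_\beta\cup>_{\rm horco}$ is not well-founded, whatever the precedence.

*Proof.* Fix a base type $o$ and write $\neg T$ for $T\Rightarrow o$. The letters $y,y',y_i$ denote auxiliary variables of suitable types. Given a path from $T$ to $U$ and variables $k:\neg U$ and $u:U$, we build terms $K:\neg T$ and $E:T$ such that:

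- $KE$ reduces to a term $y_1(\cdots(y_n(ku)))$, with $n\ge0$;
- if the path is positive, then $u\notin{\rm FV}(K)$ and $k\notin{\rm FV}(E)$;
- if it is negative, then $k\notin{\rm FV}(K)$ and $u\notin{\rm FV}(E)$.

Such pairs compose by substitution, so it suffices to treat edges.

- From $V\Rightarrow U$ to $U$, take $K=\lambda h\,k(hy)$ and $E=\lambda x\,u$.
- From $U\Rightarrow V$ to $U$, take $K=\lambda h\,y(hu)$ and $E=\lambda x\,y'(kx)$.
- From $\mathsf B$ to the type $U$ of an accessible argument of $g$, add a symbol $d:\neg U\Rightarrow\neg\mathsf B$. Take $K=dk$ and $E=g\,\vec y\,u\,\vec y\,'$. Then $KE>_{\rm horco}ku$ by (arg), (decomp) and (app).

For a negative cycle, put $\omega=\lambda u\,(Ku)$ and $a=E\{k\mapsto\omega\}$. Then $\omega a\to_\beta(KE)\{k\mapsto\omega,u\mapsto a\}$, which reduces to a term containing $\omega a$. ∎

## 5 Comparison with HORPO

In this section $>$ denotes monomorphic HORPO, and $\ge$ its reflexive closure. It is generated by the rules of Figure 2, numbered as in [1]. The two sides of each conclusion have the same type, and $f\vec t$ is a call. We write $Q(v)$ for "$f\vec t>v$, or $t_j\ge v$ for some $j$".

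**Figure 2.** HORPO.

| Rule | Conclusion | Premises |
|---|---|---|
| (1) | $f\vec t>u$ | $t_i\ge u$ |
| (2) | $f\vec t>g\vec u$ | $f>_{\mathcal F}g$, all $Q(u_i)$ |
| (3), (4) | $f\vec t>g\vec u$ | $f\simeq_{\mathcal F}g$, $f\vec t>_{\rm stat}g\vec u$, all $Q(u_i)$ |
| (5) | $f\vec t>u_1\cdots u_n$ | all $Q(u_i)$ |
| (6) | $t_1t_2>u_1u_2$ | $\{t_1,t_2\}>_{\rm mul}\{u_1,u_2\}$ |
| (7) | $\lambda x\,t>\lambda x\,u$ | $t>u$ |

We have merged the multiset rule (3) with the lexicographic rule (4), since $Q(u_i)$ is automatic for arguments compared as a multiset. An immediate induction shows that $s>u$ implies ${\rm FV}(u)\subseteq{\rm FV}(s)$.

As noted in [1], rule (6) forces $t_1\ge u_1$ and $t_2\ge u_2$, at least one of them strictly. Indeed, each $u_j$ is equal to or below some $t_i$ of the same type, and in an application the function has a larger type than the argument.

**Theorem 11.** Under (S1)–(S3), and for any choice of Acc, ${>_{\rm horpo}}\subseteq{>^+_{\rm horco}}$.

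*Proof.* Let $R={>_{\rm whorco}}$. The equality ${>_{\rm horco}}={\to_R}$ in the proof of Theorem 9 used only (S1). We show by induction on the derivation of $s>u$ that:

- (a) $s\to_R^+u$;
- (b) if $s$ is a call, then $u\in{\rm CC}_R(s\vec w)$ for every list $\vec w$ of further arguments.

If $s$ is not a call, the last rule is (6) or (7), and (a) follows by stability under context. If $s$ is a call, then (b) with $\vec w$ empty gives $(s,u)\in{\rm CR}(R)=R$, and hence (a).

It remains to prove (b). Let $s=f\vec t$ and $C={\rm CC}_R(s\vec w)$. If $t_j\ge v$ by equality or by a smaller derivation, then $v\in C$ by (arg), (a) and (red). If $s>v$ by a smaller derivation, then $v\in C$ by (b). So every premise $Q(v)$ gives $v\in C$.

This settles rule (1). Rule (2) follows by (prec) and (app), and rule (5) by (app). Rules (3) and (4) follow by (call), using (a), (S1) and (S2).

For rule (6), follow the derivation along the function parts for as long as it uses (6). We obtain $s=s_0\vec a$ and $u=u_0\vec b$ with $a_i\ge b_i$ for all $i$, so that $\vec b\in C$. There are two possibilities.

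- We have $s_0>u_0$ by one of the rules (1)–(5). Then $s_0$ is a call, and (b) gives $u_0\in{\rm CC}_R(s_0\vec a\vec w)=C$. Conclude by (app).
- We have $s_0=u_0=f$ and $a_i>b_i$ for some $i$. By (a), (S3) and (S2), rule (call) gives $f\vec b\in C$. ∎

HORPO does not depend on Acc, and (P) holds when no position is accessible. So Theorems 9 and 11 show that, under (S1)–(S4), $\to_\beta\cup>_{\rm horpo}$ is well-founded on every signature.

## 6 Conclusion

Under (P) and (S1)–(S4), the well-foundedness of HORCO follows from the equation $X=W(X)$, a lemma on variables and abstractions, and the inductions on closures and calls. Positivity is used only to solve the equation. Any solution will do, because the ordering on arguments is read off the equation and not off the construction of its solution. We have treated simple types and syntactic matching. Whether the same definition helps with polymorphic or dependent types is left open.
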